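# How Long Can a Stochastic Spiking Network Keep Its Own Rhythm?

Claude

*Autonomous unpublished manuscript*

## Abstract

Habenschuss, Jonke and Maass proved that a spiking network with bounded firing rates, bounded memory and constant input converges to a stationary distribution. Its state probabilities therefore cannot oscillate forever, but their bound allows oscillations to last exponentially long in the peak firing rate. We determine the true scale for $K$ neurons with peak rate $\rho$, absolute refractory period $\tau$ and memory period $\Theta\ge\tau$. Suppose that $n=K\Theta/\tau$ is not an integer, and let $m=\lfloor n\rfloor$. As $\rho\to\infty$ with the other parameters fixed, the longest possible coherence time is $\rho^{2m}$, up to logarithmic factors. Among networks that fire on average at least once per memory period, the smallest Fano factor is $\rho^{-2m}$, again up to logarithmic factors. Thus phase diffusion can be reduced from the first to the $m$-th power of the noise variance, and no further. When both $n$ and $\rho\tau$ are large, the optimal coherence time is $(\rho\tau)^{(2+o(1))n}$ memory periods, which is exponential in the network size. The networks that attain these exponents use the exact times of their recent spikes to locate themselves in a finite projective geometry.

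## Author Summary

A noisy oscillator gradually loses track of time, because each spike comes a little early or late and the errors add up. A network that remembers its recent spikes can do better: it can measure each error and record the correction in the timing of later spikes. Those spikes are noisy too, and they are soon forgotten, so it is not obvious how much can be gained. We show that, for refractory neurons with weak noise and access to exact spike times, each additional spike held in memory gains one power of the noise variance. We also show that no such network can gain more.

## Introduction

Habenschuss, Jonke and Maass [1] proposed that cortical microcircuits store knowledge in stationary distributions of network states. Their convergence theorem assumes very little. Firing rates may depend on recent spikes in any way, provided that the rates and the memory are bounded. For $K$ neurons with rates at most $\rho$ and memory period $\Theta$, their Contraction Lemma gives convergence within a time of order $\Theta e^{K\rho\Theta}$.

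One consequence, drawn after Lemma 2 of [1], is that the probabilities of network states can keep oscillating only under time-varying input. This distinguishes their Theorem 1 from their Theorem 2, in which a periodic input produces phase-specific distributions. But many brain rhythms are generated internally. For how long can a network supply its own phase reference?

In general, the exponential dependence on $\rho$ cannot be removed from the convergence time. A neuron that fires at rate $\rho$ exactly when its last spike is between $\tau$ and $\Theta$ old will eventually fall silent, but only after about $e^{\rho(\Theta-\tau)}$ spikes. Familiar oscillators lose their phase far sooner. A Poisson neuron with a fixed dead time does so after a time of order $\rho^2$. In standard models of coupled oscillators and continuous attractors, pooling $K$ units gains a factor of order $K$ [2,3].

We show that neither scale is the right one for oscillations. With an absolute refractory period, every network covered by the constant-input theory of [1] with noise model I loses its phase in a time polynomial in $\rho$. For non-integer $n=K\Theta/\tau$ the optimal degree is $2\lfloor n\rfloor$, twice the number of spikes that the network can keep in memory at all times. The Results section states these findings and explains the mechanism. Complete proofs are given in Methods, in the same order.

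## Results

### Network states, coherence time and count variability

We use noise model I of [1] with constant input. The Markov state $Y_t$ lists all spikes in $(t-\Theta,t]$, timed relative to that window. Each of $K$ neurons fires at a rate that is an arbitrary measurable function of this state, with values in $[0,\rho]$. Finitely many Poisson input neurons with fixed rates may also be present. Their spikes belong to the state but are excluded from all spike counts.

We add one assumption, which the simulated neurons of [1] also satisfy: each of the $K$ neurons is silent for an *absolute refractory period* $\tau\in(0,\Theta]$ after each of its spikes. We call these networks *admissible*, and put
$$n=K\Theta/\tau .$$
A neuron that is fully driven fires with a delay of variance $\rho^{-2}$, so large $\rho$ means weak noise.

Let $\mathcal P^t(y,\cdot)$ be the distribution of $Y_t$ for the initial state $y$. As in [1], $\|\cdot\|$ denotes the total variation norm, so two distributions are at distance at most 2. Define
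$$\Delta(t,h)=\sup_y\|\mathcal P^{t+h}(y,\cdot)-\mathcal P^t(y,\cdot)\| .$$
This quantity is non-increasing in $t$. The *coherence time* of the network is
$$T=\inf\{t:\ \Delta(t,h)\le1\text{ for all }0\le h\le\Theta\}.$$
After time $T$, no readout of the state can reliably distinguish two times that are at most one memory period apart. Convergence to within $1/2$ of the stationary distribution, from all initial states, takes at least time $T$.

Let $N(t)$ be the number of spikes in $(0,t]$, and let $\bar r$ be the stationary total firing rate. If $\bar r>0$, the *Fano factor* is $F=\lim_{t\to\infty}\operatorname{Var}N(t)/\mathbb EN(t)$, for the network started at rest (that is, with an empty window).

### Every network loses its phase in polynomial time

**Theorem 1 (Limit on phase coherence).** *Let $m\ge\lfloor n\rfloor$ be an integer, and put*
$$\beta=1-\frac{n}{m+1},\qquad D=\frac{2(K+1)}{\beta}\sum_{j=0}^m\frac{(K\rho\Theta)^j}{j!}.$$
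*There is an absolute constant $c_0$ such that every admissible network satisfies*
$$\Delta(t,h)\le c_0\Big(1+\frac h\tau\Big)D\sqrt{\frac{\Theta\log(t/\Theta)}{\beta t}}\qquad(t\ge4\Theta,\ h\ge0).\tag{1}$$
*If $\bar r>0$, it also satisfies*
$$F\ge\frac{\bar r\beta\tau^2}{48\,\Theta D^2}.\tag{2}$$

The reason is that refractoriness leaves at most $m$ spikes in the window for a fixed fraction of the time. A window with $m$ spikes typically cannot specify the time more precisely than about $\rho^{-m}$. This uncertainty arises afresh in every memory period and accumulates as a random walk.

### A pacemaker that corrects its own jitter

**Theorem 2 (A matching pacemaker).** *Fix $K,\tau,\Theta$, an integer $1\le m<n$, a period $L\in(\tau/K,\Theta/m)$ and a tolerance $\delta>0$. There is a constant $c$ such that, for all large $\rho$, some admissible network without inputs has the following properties. Started from a single spike at time 0, its subsequent spike times $t_1,t_2,\dots$ satisfy*
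$$\mathbb P\big(|t_i-iL|\le\delta\text{ for all }i\le M\big)\ge1-cM\Big(\frac{\log\rho}{\rho}\Big)^{2m}\tag{3}$$
*for every $M$. Moreover $T\ge c^{-1}(\rho/\log\rho)^{2m}$ and $F\le c(\log\rho/\rho)^{2m}$, and $\bar r\to1/L$ as $\rho\to\infty$.*

The network divides its period into about $(\rho/\log\rho)^m$ slots, and may fire only in slots that belong to a fixed template. The template occupies a fraction of order $\log\rho/\rho$ of the period, enough to make a spike almost certain. The network cannot control which of these slots receives the spike. However, the intervals between its last $m$ spikes reveal which slot it was. Only the position within the slot is lost.

For $m=2$ the template resembles the set $\{0,1,3\}$ modulo 7, in which each nonzero difference identifies both of its endpoints. For general $m$ we use a hyperplane of a finite projective space, in Singer's cyclic coordinates [4].

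Let $T^*$ be the supremum of $T$ over admissible networks. Let $F^*$ be the infimum of $F$ over admissible networks with $\bar r\ge1/\Theta$.

**Corollary (Optimal exponents).** *Fix $K,\tau,\Theta$ such that $n$ is not an integer, and let $m=\lfloor n\rfloor$. There is a constant $c$ such that, for all large $\rho$,*
$$\frac1c\Big(\frac{\rho}{\log\rho}\Big)^{2m}\le T^*\le c\,\rho^{2m}\log\rho,\qquad \frac1c\,\rho^{-2m}\le F^*\le c\Big(\frac{\log\rho}{\rho}\Big)^{2m}.$$

For example, a single neuron with $\Theta=3.5\,\tau$ has optimal coherence time $\rho^{6+o(1)}$.

### Coherence can grow exponentially with network size

**Theorem 3 (Large networks).** *For every $\gamma>0$ there is an $x_0$ such that, whenever $\rho\tau\ge x_0$ and $n\ge x_0$,*
$$(\rho\tau)^{(2-\gamma)n}\le T^*/\Theta\le(\rho\tau)^{(2+\gamma)n}.$$

Here $n$ may be an integer. In particular, one may fix the properties of single neurons, with $\rho\tau$ sufficiently large, and let $K$ grow. The optimal coherence time is then exponential in $K$. In this notation the bound of [1] is $(e^{\rho\tau})^n$ memory periods. For oscillations, its base can thus be lowered from $e^{\rho\tau}$ to $(\rho\tau)^{2+o(1)}$, and no further.

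### Fast gating accounts for at most one power

The pacemaker of Theorem 2 switches its rate on and off very quickly. Most of its advantage survives without this ability.

**Theorem 4 (Variable dead times).** *Fix $K,\tau,\Theta$ and an integer $2\le m<n$. There is a constant $c>0$ such that, for all large $\rho$, some admissible network has $T\ge c(\rho/\log\rho)^{2(m-1)}$ and the following form. After each spike its total rate is zero for a history-dependent dead time, and then equals $\rho$ until the next spike.*

Every spike of this network comes late by an independent delay of variance $\rho^{-2}$. For $m\ge3$ these delays nevertheless almost entirely cancel.

## Discussion

### Stationary and phase-specific distributions

The distinction between constant and periodic input in [1] has a time scale. Theorem 1 shows that self-generated phase codes fade much sooner than the Contraction Lemma suggests. Theorems 2 and 3 show that they can last much longer than a linear accumulation of spike jitter would allow. Any smaller exponent in the Corollary or in Theorem 3 would need assumptions beyond bounded rates, bounded memory and refractoriness.

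### Readout by counting spikes

The readouts proposed in [1] include counting spikes over time. By (3), the spike count of the pacemaker yields its nominal rate with error of order $1/t$, with high probability, for $t\ll(\rho/\log\rho)^{2m}$. By (2), every admissible network with $\bar r>0$ eventually returns to the usual error of order $t^{-1/2}$.

### Limitations and open questions

Our constructions mark the limits of the model class and are not proposed as cortical mechanisms. They use exact past spike times and complete silencing, both of which the framework of [1] permits. We have not determined the logarithmic factors in the Corollary. For fixed integer $n\ge2$, our results place the exponent of $\rho$ only between $2(n-1)$ and $2n$. We also do not claim that the exponent in Theorem 4 is optimal among dead-time networks.

## Methods

### Network states, coherence time and count variability

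We write $|y|$ for the number of non-input spikes in a state $y$. An admissible network can be generated by thinning $K$ independent Poisson processes of rate $\rho$, which are also independent of the inputs.

If $\bar r>0$, successive entries into the resting state divide a run into independent, identically distributed cycles. Let $T_c$ and $N_c$ be the duration and spike count of a cycle. Both have exponential moments, by Proposition 1 of [1]. Smith's theorem on cumulative processes with finite second moments [5] gives
$$\bar r=\frac{\mathbb EN_c}{\mathbb ET_c},\qquad \lim_{t\to\infty}\frac{\operatorname{Var}N(t)}t=\frac{\mathbb E(N_c-\bar rT_c)^2}{\mathbb ET_c}.$$
Exponential convergence ([1], Lemma 2) gives $\mathbb EN(t)=\bar rt+O(1)$. Hence
$$F=\frac{\mathbb E(N_c-\bar rT_c)^2}{\mathbb EN_c},\qquad \mathbb E(N(t)-\bar rt)^2=(F\bar r+o(1))\,t.\tag{4}$$

### Proof of Theorem 1

We observe the network at random times and ask how well the observations determine the elapsed time.

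**Lemma 1 (Resolution of one observation).** *Start the network in any state. Let $u$ be uniform on $[0,1]$ and independent of the network. Put $U=\Theta+\tau u$ and $Z=(Y_U,N(\tau u))$. With probability at least $\beta/2$, the conditional density of $u$ given $Z$ is bounded by $D$.*

**Proof.** A half-open interval of length $\tau$ contains at most $K$ spikes. Thus $N(\tau u)\le K$, and
$$\int_\Theta^{\Theta+\tau}|Y_t|\,dt=\int_0^\Theta\big(N(v+\tau)-N(v)\big)\,dv\le K\Theta .$$
Hence $\mathbb E|Y_U|\le n$. Let $B$ be the set of observations whose window has at most $m$ spikes. Markov's inequality gives $\mathbb P(Z\in B)\ge\beta$.

Let $\nu$ be the product of three measures:

- the law of the input spikes in a window;
- the measure on network spikes that equals $\rho^j$ times Lebesgue measure on configurations of $j$ spikes, for each $j\ge0$;
- counting measure on $\{0,\dots,K\}$.

The configurations of $j$ spikes have total volume $(K\Theta)^j/j!$, so $\nu(B)=\beta D/2$.

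For fixed $u$, the window lies after time 0, and its network spikes are a subset of the underlying Poisson points. The expected number of $j$-point subsets that belong to a given set of configurations is $\rho^j$ times the volume of that set. This remains true conditionally on the inputs. Hence the law of $Z$ given $u$ is bounded above by $\nu$.

Consequently $(u,Z)$ has a density $w\le1$ with respect to $du\otimes\nu$. Put $\bar w(z)=\int_0^1w(u,z)\,du$. The conditional density $w/\bar w$ is at most $D$ wherever $\bar w\ge1/D$. Finally,
$$\mathbb P\big(Z\in B,\ \bar w(Z)<1/D\big)\le\nu(B)/D=\beta/2.\qquad\square$$

**Lemma 2 (Smoothing).** *Let $u_1,\dots,u_\ell$ be independent variables in $[0,1]$, at least $g\ge1$ of which have densities bounded by $D\ge1$. Let $f$ be the density of their sum. For $0<\omega_0\le1$ and $h\ge0$,*
$$\|f-f(\cdot-h)\|_1\le c_1\omega_0h+4\sqrt{2\ell D}\,\exp\Big(-\frac{(g-1)\omega_0^2}{180D^2}\Big),$$
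*where $c_1$ is an absolute constant.*

**Proof.** We begin with an estimate of the type due to Statulevičius [6]. Let $u$ be one of the variables with bounded density, and let $|\omega|\ge\omega_0$. For some angle $\varphi$ we have $|\mathbb Ee^{i\omega u}|=\mathbb E\cos(\omega u-\varphi)$. Put $s=\omega_0/(6D)$. The points $v\in[0,1]$ for which $\omega v-\varphi$ is within $s$ of $2\pi\mathbb Z$ have measure at most
$$\Big(\frac{|\omega|}{2\pi}+1\Big)\frac{2s}{|\omega|}\le\frac{3s}{\omega_0}=\frac1{2D}.$$
They carry probability at most $1/2$. Therefore
$$1-|\mathbb Ee^{i\omega u}|\ge\frac{1-\cos s}{2}\ge\frac{s^2}5=\frac{\omega_0^2}{180D^2}.\tag{5}$$

Fix a Schwartz function $\psi$ whose Fourier transform equals 1 on $[-1,1]$ and has modulus at most 1. Put $\psi_0(x)=\omega_0\psi(\omega_0x)$ and $\phi=f-f(\cdot-h)$. The support of $\phi$ has measure at most $2\ell$, so
$$\|\phi\|_1\le\|\phi*\psi_0\|_1+\sqrt{2\ell}\,\|\phi-\phi*\psi_0\|_2 .$$
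The first term is at most $\|\psi_0-\psi_0(\cdot-h)\|_1\le\omega_0h\|\psi'\|_1$.

The Fourier transform of $\phi-\phi*\psi_0$ vanishes for $|\omega|\le\omega_0$ and is bounded by $4|\hat f|$ elsewhere. Apply (5) to $g-1$ factors of $\hat f$. One further factor is the transform of a density with $L^2$ norm at most $\sqrt D$. Plancherel's theorem now gives the second term of the claim. $\square$

**Repeated observations.** Run the network for $\ell$ successive independent durations $U_i=\Theta+\tau u_i$. Let $Z_i$ be the observation of Lemma 1 for the $i$-th step, and put $S=\sum U_i$ and $\mathbf Z=(Z_1,\dots,Z_\ell)$. Note that $\ell\Theta\le S\le2\ell\Theta$, and that $\mathbf Z$ determines both $Y_S$ and $N(S)$.

By the Markov property, the joint density of the $u_i$ and $Z_i$ is a product whose $i$-th factor involves only $Z_{i-1}$, $u_i$ and $Z_i$. Hence the $u_i$ are independent given $\mathbf Z$, with the conditional densities considered in Lemma 1. Let $g$ count those densities that are bounded by $D$. Since Lemma 1 holds from every state, $g$ stochastically dominates a binomial variable with parameters $\ell$ and $\beta/2$. Thus
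$$\mathbb Eg\ge\beta\ell/2,\qquad\mathbb P(g<\beta\ell/4)\le e^{-\beta\ell/16}.\tag{6}$$

**Proof of (1).** Take $\ell=\lfloor t/(2\Theta)\rfloor\ge2$ and $\omega_0^2=2880D^2\log\ell/(\beta\ell)$. If $\omega_0>1$, then (1) is trivial for a suitable $c_0$.

Otherwise $D\le\ell$ and $\beta\ell\ge8$. Let $f$ be the conditional density of $S$ given $\mathbf Z$, and apply Lemma 2 with shift $h/\tau$. If $g\ge\beta\ell/4$, then $g-1\ge\beta\ell/8$, and the second term of Lemma 2 is at most $6/\ell\le\omega_0$. The exceptional probability in (6) is also at most $\omega_0$. Hence, for an absolute constant $c_2$,
$$\kappa:=\mathbb E\|f-f(\cdot-h)\|_1\le c_2(1+h/\tau)\,\omega_0 .$$

Since $\mathbf Z$ determines $Y_S$, the laws of $(S,Y_S)$ and $(S+h,Y_S)$ are at distance at most $\kappa$. If $\sigma$ is the density of $S$, these laws are
$$\sigma(s)\,ds\,\mathcal P^s(y,\cdot)\qquad\text{and}\qquad\sigma(s-h)\,ds\,\mathcal P^{s-h}(y,\cdot).$$
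Their first marginals are also at distance at most $\kappa$. The triangle inequality gives
$$\int\sigma(s)\,\|\mathcal P^{s+h}(y,\cdot)-\mathcal P^s(y,\cdot)\|\,ds\le2\kappa .$$
The norm is non-increasing in $s$, and $\sigma$ is supported in $[0,t]$. Hence $\Delta(t,h)\le2\kappa$, which proves (1).

In particular, for an absolute constant $c_3$,
$$T\le c_3\,\Theta R\log R,\qquad R=(1+\Theta/\tau)^2D^2/\beta.\tag{7}$$

**Proof of (2).** Start the network at rest. A variable with density at most $D$ has variance at least $1/(12D^2)$. Since $\mathbf Z$ determines $N(S)$, (6) gives
$$\mathbb E(N(S)-\bar rS)^2\ge\bar r^2\,\mathbb E\operatorname{Var}(S\mid\mathbf Z)\ge\frac{\bar r^2\tau^2\beta\ell}{24D^2}.$$
The time $S$ is independent of the network. By (4), the left side is therefore at most $(F\bar r+o(1))\,2\ell\Theta$. Letting $\ell\to\infty$ proves (2). $\square$

### Construction of self-correcting networks

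**The template.** Let $p$ be prime, let $\alpha$ generate the multiplicative group of the field $\mathbb F_{p^{m+1}}$, and put
$$Q=\frac{p^{m+1}-1}{p-1}\ge p^m .$$
The map $x\mapsto\mathbb F_p\alpha^x$ identifies $\mathbb Z_Q$ with the one-dimensional $\mathbb F_p$-subspaces of the field [4]. Call residues $x_1,\dots,x_j$ *independent* if the elements $\alpha^{x_i}$ are linearly independent over $\mathbb F_p$. Their *span* consists of all $x$ for which $\alpha^x$ is a linear combination of these elements. Translation in $\mathbb Z_Q$ is multiplication by a power of $\alpha$, so it preserves independence and commutes with taking spans.

**Lemma 3 (Self-locating template).** *Let $0<\theta<1/8$ and $p\ge2/\theta$. There is a set $G\subset\mathbb Z_Q$, represented by integers in $[0,\theta Q)$, with two properties.*

*(a) If $x_1,\dots,x_m\in G$ are independent and $x_1+s,\dots,x_m+s\in G$, then $s=0$.*

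*(b) The span of at most $m-1$ residues has fewer than $Q/p^2$ elements, and misses at least $\theta Q/(4p)$ elements of $G$.*

**Proof.** Let $H$ be the span of $m$ independent residues. Then $|H|=(p^m-1)/(p-1)$ and $Q=p|H|+1$. By averaging over translates, we may assume that $G=H\cap[0,\theta Q)$ has at least $\theta|H|$ elements.

In (a), both tuples span $H$, so $H+s=H$. Thus $H$ is a union of cosets of the subgroup generated by $s$. The order of $s$ divides the coprime numbers $|H|$ and $Q$, so $s=0$.

In (b), the span has fewer than $|H|/p<Q/p^2$ elements. It therefore misses at least $(\theta-1/p)|H|\ge\theta Q/(4p)$ elements of $G$. $\square$

**The firing rule.** The remaining parameters are a period $L\le\Theta$, an integer $1\le J\le K$, and limits $a<b\le\infty$. Put $r=J\rho$ and $\epsilon=L/Q$, and assume
$$a-\epsilon\ge\frac{\tau}{K-J+1}.\tag{8}$$
Let $\mu$ be the mean of an exponential variable of rate $r$ conditioned to be less than $\epsilon$. A duration *lies in slot* $k$ if it belongs to $[k\epsilon-\mu,(k+1)\epsilon-\mu)$. Fix $x_*\in G$.

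If the window is empty, the total rate is $r$. Otherwise pool the spikes of all neurons and take the last $j=\min(m,|Y_t|)$ of them. A *labelling* assigns to them, in order, independent residues $x_1,\dots,x_j\in G$ such that each $x_{i+1}-x_i$ equals, modulo $Q$, the slot of the corresponding interspike interval. If $j<m$, we also require $x_1=x_*$. By Lemma 3(a) there is at most one labelling.

Let $k$ be the slot of the time since the last spike. The total rate is $r$ if a labelling exists and
$$a\le k\epsilon\le b,\qquad x_j+k\in G\setminus\operatorname{span}\big(\text{the last }\min(j,m-1)\text{ labels}\big).\tag{9}$$
Otherwise it is zero.

The total rate $r$ is produced by giving rate $\rho$ to the first $J$ non-refractory neurons. By (8), consecutive pooled spikes are at least $\tau/(K-J+1)$ apart, and the last spike is at least this old whenever the rate is positive. At such a time at most $K-J$ neurons are refractory, so $J$ are available. In states where fewer are available, which our runs never reach, all rates are zero. This defines an admissible network.

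**Accumulated error.** Start with a single spike at $t_0=0$. The *ideal run* follows the same rule, but retains its last $m$ spikes however old they are. The actual run agrees with it as long as those spikes remain in the window.

In the ideal run, let $k_i$ be the slot of $t_i-t_{i-1}$, and put
$$X_i=x_*+k_1+\dots+k_i,\qquad\zeta_i=t_i-t_{i-1}-k_i\epsilon,\qquad\Sigma_i=\zeta_1+\dots+\zeta_i .$$
By induction using (9), any $m$ or fewer consecutive $X_i$ are independent elements of $G$ modulo $Q$. They are therefore the labels that the rule finds. Moreover,
$$t_i=\epsilon(X_i-x_*)+\Sigma_i,\tag{10}$$
and the first term is within $\theta L$ of $L\mathbb Z$.

The slots allowed after spike $i$ depend only on $X_0,\dots,X_i$. At offset $v\in[0,\epsilon)$ in the $(l+1)$-th allowed slot, the next spike has density $re^{-rl\epsilon}e^{-rv}$. This density factorizes, and $\zeta_{i+1}=v-\mu$. Hence the $\zeta_i$ can be taken to be independent, identically distributed, centred, and independent of the sequence $(X_i)$. Since $|\zeta_i|\le\epsilon$, Kolmogorov's inequality gives
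$$\mathbb P\Big(\max_{i\le M}|\Sigma_i|>\theta L\Big)\le\frac{M}{\theta^2Q^2}\le\frac{M}{\theta^2p^{2m}}.\tag{11}$$

By Lemma 3(b), a passage through all allowed residues produces no spike with probability at most $e^{-\lambda}$, where
$$\lambda=\frac{\theta rL}{4p}.\tag{12}$$

**Lemma 4 (Locking implies coherence).** *Suppose that, with probability greater than $3/4$, the spikes $t_0,\dots,t_M$ all occur, are consecutively less than $\Theta$ apart, and lie within $2\theta L$ of $L\mathbb Z$. Then $T\ge M\tau/K-2L$.*

**Proof.** We may assume that the bound is positive. Let $t$ be the largest multiple of $L$ with $t+L/2\le M\tau/K$. On the stated event, (8) gives $t+L/2\le t_M$. The age of the last spike is then within $2\theta L$ of $L\mathbb Z$ at time $t$, and within $2\theta L$ of $L/2+L\mathbb Z$ at time $t+L/2$. These conditions define disjoint sets of states, because $\theta<1/8$. Hence $\Delta(t,L/2)>1$. $\square$

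### Proof of Theorem 2

Take $J=1$, $a=(1-\theta)L$ and $b=(1+\theta)L$. Choose $\theta<1/8$ so small that $a>\tau/K$, $mb<\Theta$ and $2\theta L\le\delta$. By Bertrand's postulate, choose a prime
$$p\in[P/2,P],\qquad P=\frac{\theta\rho L}{8m\log\rho}.$$
For large $\rho$ we have $2/\theta\le p\le\rho$, condition (8) holds, and $m(b+\epsilon)<\Theta$.

**Regular firing.** For $x,x'\in G$, exactly one slot $k$ with $a\le k\epsilon\le b$ leads from label $x$ to label $x'$, namely $k=Q+x'-x$. Hence $X_i-iQ\in[0,\theta Q)$, and (10) gives
$$|t_i-iL-\Sigma_i|\le\theta L.\tag{13}$$

Say that the run *stops* if all allowed slots pass without a spike. Until then the actual and ideal runs agree, since every interval is at most $b+\epsilon$. Afterwards the network is silent until its window is empty.

By (12), each step stops with conditional probability at most $\rho^{-2m}\le p^{-2m}$. Together with (11) and (13), this shows that $|t_i-iL|\le2\theta L$ for all $i\le M$, except with probability at most $(1+\theta^{-2})Mp^{-2m}$. This proves (3). Lemma 4, with $M$ a small multiple of $p^{2m}$, gives the bound on $T$.

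**The Fano factor.** Put $q=e^{-\rho\epsilon|G|}\le p^{-2m}$. By Lemma 3(b), the number of allowed slots is between $|G|-Q/p^2$ and $|G|$. Since $\rho L/p^2\to0$, the conditional stopping probability lies in $[q,2q]$ for large $\rho$. Comparison with geometric variables gives
$$\mathbb EN_c\ge\frac1{2q},\qquad\mathbb EN_c^2\le\frac2{q^2}\le8(\mathbb EN_c)^2 .$$

A cycle consists of an exponential wait of rate $\rho$, a run of $N_c$ spikes, and a silence of length $\Theta$. Put $\xi=T_c-LN_c$. By (13), $\xi$ is the sum of that wait, a bounded term and $\Sigma_{N_c-1}$. The $\zeta_i$ are independent of $N_c$, so
$$\mathbb E\xi^2=O(1+\epsilon^2\,\mathbb EN_c).$$
It follows that $1/\bar r=L+\mathbb E\xi/\mathbb EN_c\to L$. Furthermore,
$$N_c-\bar rT_c=\bar r\Big(\frac{N_c}{\mathbb EN_c}\,\mathbb E\xi-\xi\Big).$$
By (4),
$$F\le\frac{18\,\bar r^2\,\mathbb E\xi^2}{\mathbb EN_c}=O(q+\epsilon^2)=O(p^{-2m}).\qquad\square$$

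**Proof of the Corollary.** For $m=\lfloor n\rfloor<n$, both theorems apply and $D=O(\rho^m)$. Use (2), (7) and Theorem 2. The pacemaker has $\bar r\ge1/\Theta$ for large $\rho$, because $1/L>m/\Theta$. $\square$

### Proof of Theorem 3

Write $x=\rho\tau$, so that $K\rho\Theta=nx$. All limits below are taken as $\min(n,x)\to\infty$.

**Upper bound.** Apply Theorem 1 with $m=\lceil n\rceil$. Then $\beta\ge1/(n+2)$, both $K$ and $\Theta/\tau$ are at most $n$, and $\sum_{j\le m}(nx)^j/j!\le x^me^n$. Hence (7) gives
$$\log(T/\Theta)\le(2+o(1))\,n\log x .$$

**Lower bound.** We now let the network skip cycles, so that one late spike does no harm. Fix $0<\eta<1/4$, put $d=\tau/K=\Theta/n$, and choose
$$\theta=\tfrac1{10},\quad J=\lceil\eta K\rceil,\quad L=\eta d,\quad a=(1+3\eta)d,\quad b=\infty,\quad m=\Big\lceil\frac n{1+6\eta}\Big\rceil-1 .$$
Condition (8) holds because
$$a-\epsilon\ge(1+2\eta)d\ge\frac d{1-\eta}\ge\frac\tau{K-J+1}.$$
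Choose a prime $p\in[P/2,P]$, where $P=\eta^2\theta x/(8\log x)$. For large $x$ we have $p\ge2/\theta$. Since $rL\ge\eta^2x$, (12) gives $\lambda\ge2\log x$, and so $4e^{-\lambda}\le p^{-2}$.

After each spike of the ideal run, divide the slots with $k\epsilon\ge a$ into consecutive blocks of $Q$. Given the past, each block that is reached passes without a spike with probability at most $e^{-\lambda}$. An interval that ends in its $l$-th block has length at most $a+(l+1)L$.

If $m$ consecutive intervals use more than $2m$ blocks, then more than $m$ of their first $2m$ blocks contain no spike. This has probability at most $4^me^{-m\lambda}\le p^{-2m}$. Otherwise their total length is at most
$$m(a+3L)=m(1+6\eta)d<\Theta .$$
Thus, except with probability $Mp^{-2m}$, the retained spikes stay in the window up to spike $M$, and the actual and ideal runs agree.

Take $M=\lfloor p^{2m}/1000\rfloor$. By (10) and (11), the event in Lemma 4 fails with probability at most $101Mp^{-2m}<1/4$. Hence $T\ge(M-2)\Theta/n$, and
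$$\log(T/\Theta)\ge\Big(\frac2{1+6\eta}-o(1)\Big)n\log x .$$
Choosing $\eta$ small in terms of $\gamma$ completes the proof. $\square$

### Proof of Theorem 4

Choose $\tau/K<a<b<\Theta/m$ and put $L=(b-a)/m$. Take distinct primes $p_1,\dots,p_{m-1}\in[P,2^mP]$, where $P=c'\rho/\log\rho$ for a small constant $c'$. Now put $Q=p_1\cdots p_{m-1}$. Define $\epsilon$, the slots, $X_i$ and $\Sigma_i$ as before, with $r=\rho$ and $X_0=0$.

The interval $[a,b]$ contains $(m-1)Q$ consecutive slots. Divide them into bins indexed by pairs $(j,z)$, with $1\le j<m$ and $z\in\mathbb Z_{p_j}$. Bin $(j,z)$ consists of $Q/p_j$ consecutive slots. After spike $i$, let the dead time end at the left endpoint of bin $(j,X_i\bmod p_j)$, where $j\equiv i\pmod{m-1}$.

Suppose that the last $m-1$ intervals landed in their prescribed bins. They reveal the next value of $j$ and, for each prime, the residue of one of $X_{i-m+1},\dots,X_{i-1}$. Adding the slots of the intervening intervals gives $X_i$ modulo each prime, and hence modulo $Q$. Since $mb<\Theta$, these intervals stay in the window until the last spike is $b$ old.

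The network uses this decoding whenever its last $m-1$ intervals lie in bins with cyclically consecutive indices $j$. Otherwise it uses the dead time $b$. All dead times exceed $\tau/K$, so a non-refractory neuron is always available. The network is therefore admissible and has the required form.

Start from $m$ spikes, assigned to the neurons in rotation, whose intervals follow the rule and whose last spike is at time 0. Let $X_0$ now be the value decoded from them. Until the first miss of a bin, each interval misses with conditional probability $e^{-\rho L/p_j}$. This is at most $Q^{-2}$ if $c'$ is small and $\rho$ is large.

Dead times end on slot boundaries, so the $\zeta_i$ are again independent and centred, and the first inequality of (11) applies. Take $M=\lfloor Q^2/1000\rfloor$. With probability greater than $3/4$, no miss occurs and $|\Sigma_i|\le L/10$ for all $i\le M$. On this event, for $t_i\le t<t_{i+1}$ and $i\le M$, the state determines
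$$\epsilon(X_i-X_0)+(t-t_i)=t-\Sigma_i\pmod L .$$
This readout distinguishes $t$ from $t+L/2$, as in Lemma 4. Hence $T\ge M\tau/K-2L$. Since $Q\ge P^{m-1}$, the theorem follows. $\square$

### Relation to previous theoretical work

Convergence under bounded rates and bounded memory was established in [7,8] and extended in [1]. These results do not distinguish the loss of phase from other kinds of forgetting. The quantity $\Delta$ is the subject of the zero–two law of Ornstein and Sucheston [9], and (1) is a quantitative statement of that type.

The closest lower bounds on clock noise are the kinetic and clock uncertainty relations for Markov and semi-Markov jump processes [10–12]. Zheng and Lu [13] recently extended them to general history-dependent rates. Their bounds are expressed through a Fisher information of the given process, and the explicit formula for it involves derivatives of the rates with respect to the history. The diffusion bound of Burak and Fiete [3] also rests on Fisher information. Such derivatives are unrestricted in the framework of [1], whereas Theorem 1 needs only the peak rate, memory, size and refractory period.

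It is known that correlations between intervals can suppress long-term variability. Examples include noise shaping by model neurons with an internal variable [14] and quantum clocks with correlated ticks [15]. Those results concern other model classes and do not give the optimum under bounded rates and bounded memory.

Several ingredients of our constructions are classical. The cyclic description of projective space is due to Singer [4]. The principle that $m$ noisy symbols can carry one real number with the $m$-th power of their precision goes back to Shannon [16]. Gating a Poisson source according to its own past output is used in Lapidoth's feedback codes [17]. The residue code in Theorem 4 is related to the grid-cell code of Sreenivasan and Fiete [18]. The additional requirement here is that the code has no external source and no time reference, so it must continually rewrite itself from a sliding window. Rule (9) achieves this without giving up any of the $m$ spikes for synchronization, which is what allows it to match Theorem 1.
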